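# The number of quasimonotone summands of a variational inequality with a dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\subset\mathbb R^n$, $n\ge2$, be closed and convex. A point $z\in C$ solves the dual variational inequality of a continuous mapping exactly when that mapping is a sum of $2n-1$ quasimonotone mappings, continuous away from $z$, each having $z$ as a dual solution. We study the least number of summands that always suffices. If $C$ has nonempty interior and $z$ is an exposed point, it is $n+1$. If $z$ is an interior point, it is at least $2^{\lceil\log_2n\rceil}+1$ and exceeds the immersion dimension of the projective space $\mathbb{RP}^{n-1}$. At interior points the number is $2n-O(\log n)$, it equals $2n-1$ whenever $n-1$ is a power of two, and it equals $n+1$ if and only if $n=2,4,8$. We also determine it for all $n\le10$. The lower bounds hold for an explicit polynomial mapping.

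**Key words.** Variational inequality, dual variational inequality, quasimonotone, decomposition, immersion of projective space.

## 1. Introduction

Let $C\subset\mathbb R^n$, $n\ge2$, be closed and convex, and let $F:C\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(F,C)$ asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. The dual, or Minty, problem asks for $z\in C$ with

$$\langle F(y),y-z\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

Solvability of (1.1) can replace generalized monotonicity in the analysis of algorithms. It suffices for the global convergence of the methods of Ye and He [15] and of Lei and He [13]. For Lipschitz mappings on compact sets it underlies the polynomial-time algorithm of [1]. One would therefore like to know how far this hypothesis reaches beyond generalized monotonicity.

Lei and He show that a quasimonotone problem with a nontrivial solution has a dual solution [13, Proposition 2.2]. They also observe that $F(y)=(y_1^2,y_2^2)$ on $[-1,1]^2$ has the dual solution $(-1,-1)$ without being quasimonotone [13, Example 2.1]. This mapping is the sum of $(y_1^2,0)$ and $(0,y_2^2)$, which are both quasimonotone and have the same dual solution. Their Example 4.1 is likewise a sum of four such mappings in $\mathbb R^4$. Does every mapping with a dual solution arise in this way, and if so, how many summands are needed?

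We have not found this counting problem in the literature. John [10] characterized the mappings whose dual problem is solvable on every compact convex subset, and Crouzeix and Hassouni [3] studied when a separable operator is quasimonotone. The closest result is the Sonnenschein–Mantel–Debreu theorem. In Debreu's form [5], it writes a continuous tangent field on a compact part of the positive unit sphere as a sum of $n$ individual excess demands, which are generalized monotone up to sign. Our upper bounds borrow his device of combining fixed fields with variable nonnegative coefficients.

Both that theorem and the examples of [13] suggest an answer close to $n$. We prove that $n+1$ is the exact answer at an exposed point of a set with nonempty interior. Our main result, Theorem 3.3, is that almost twice as many summands are needed at an interior point. There the answer depends on the binary expansion of the dimension: for $n=2,\dots,10$ it is

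$$3,\ 5,\ 5,\ 9,\ 9,\ 9,\ 9,\ 17,\ 17.$$

The reason is that quasimonotonicity ties together the values of a summand on opposite sides of $z$. As a result, any decomposition of a certain polynomial mapping into $N$ summands produces an immersion of $\mathbb{RP}^{n-1}$ in $\mathbb R^{N-1}$. A similar reduction to the immersion problem occurs in motion planning [6]. The classical Stiefel–Whitney obstruction then gives $N\ge2^{\lceil\log_2n\rceil}$. A rigidity property of quasimonotone mappings, Lemma 3.2, improves this by one and makes it exact in infinitely many dimensions. In the remaining dimensions we determine the number up to $O(\log n)$.

## 2. Preliminaries

**Definition 2.1.** A mapping $G:C\to\mathbb R^n$ is *quasimonotone* if for all $x,y\in C$,

$$\langle G(x),y-x\rangle>0\ \Rightarrow\ \langle G(y),y-x\rangle\ge0.$$

**Definition 2.2.** Fix $z\in C$. We call $G$ *admissible* if it is quasimonotone on $C$, is continuous on $C\setminus\{z\}$, and satisfies $\langle G(y),y-z\rangle\ge0$ for all $y\in C$. We denote by $q(C,z)$ the least $N$ such that every continuous $F$ satisfying (1.1) is a sum of $N$ admissible mappings.

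The zero mapping is admissible, and every sum of admissible mappings satisfies (1.1). In Sections 2 and 3 we translate so that $z=0$. We write $S$ for the unit sphere of $\mathbb R^n$.

When $z$ is an interior point, our summands will be continuous at $z$ too. At a boundary point this cannot always be achieved.

**Example 2.1.** Let $C=\mathbb R\times[0,\infty)$ and $F(y)=(-\varphi(y),1)$, where $\varphi(y)=\min\{y_1,y_2/y_1\}$ for $y_1>0$ and $\varphi(y)=0$ otherwise. Then $F$ is continuous and $\langle F(y),y\rangle\ge0$, with equality at $y=(t,t^2)$, $t>0$.

Suppose that $F$ is a finite sum of admissible mappings that are continuous at $0$. One of them, $G$, has $G(0)=(b',b)$ with $b>0$, and the dual inequality along the horizontal axis gives $b'=0$. For $y=(t,t^2)$ with $t>0$ small, $G(y)$ is orthogonal to $y$ and has positive second coordinate. Thus $w=(0,\varepsilon)$ satisfies $\langle G(y),w-y\rangle>0$, and hence $\langle G(w),w-y\rangle\ge0$. Letting $\varepsilon\downarrow0$ gives $-bt^2\ge0$, a contradiction.

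**Definition 2.3.** Let $m(n)$ be the least $m$ for which there is an alternating bilinear map $B:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ with $B(x,y)\ne0$ whenever $x,y$ are linearly independent.

The following constructions are of a classical kind; compare [6, 12].

**Proposition 2.1.** One has $m(n)\le2n-3$. Moreover, $m(n)\le2n-5$ for even $n\ge4$, and $m(n)\le7$ for $n\le8$.

*Proof.* Put

$$B_s(x,y)=\sum_{i<j,\ i+j=s}(x_iy_j-x_jy_i),\qquad 3\le s\le2n-1.$$

A change of basis in the plane spanned by $x,y$ multiplies $B(x,y)$ by a nonzero determinant. We may therefore assume that the first nonzero coordinates of $x$ and $y$ have indices $i<j$. Then $B_{i+j}(x,y)=x_iy_j\ne0$.

For $n=2k\ge4$, use the same formula on $\mathbb C^k$ and adjoin $\operatorname{Im}\sum\bar x_iy_i$. This gives $2(2k-3)+1=2n-5$ real forms. If all of them vanish and $x\neq0$, then $y=\lambda x$ with $\lambda\in\mathbb C$, and the last form shows that $\lambda$ is real.

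For $n\le8$, regard $\mathbb R^n$ as a subspace of the octonions and put $B(x,y)=\operatorname{Im}(\bar xy)$. If $\bar xy=t$ is real, then $\|x\|^2y=x(\bar xy)=tx$. □

The next lemma is a form of [8, Lemma 3.1].

**Lemma 2.1.** Let $G$ be admissible, let $x\in C$ with $G(x)\ne0$, and let $y\in\operatorname{int}C\setminus\{z\}$. If $\langle G(x),y-x\rangle\ge0$, then $\langle G(y),y-x\rangle\ge0$.

*Proof.* Apply Definition 2.1 to $x$ and $y+tG(x)$, and let $t\downarrow0$. □

**Lemma 2.2.** Let $u_1,\dots,u_N$ lie in a Euclidean space $T$ of dimension $n-1$. Suppose that every nonzero $v\in T$ has $\langle u_i,v\rangle>0$ for some $i$. Then the vectors span $T$ after any one of them is deleted. In particular, at least $n$ of them are nonzero.

*Proof.* Otherwise some $v\ne0$ is orthogonal to all the remaining vectors, and one of $\pm v$ violates the hypothesis. For the last assertion, delete a nonzero vector. □

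Write $P=\mathbb{RP}^{n-1}=S/\{\pm1\}$. Its tangent bundle $TP$ consists of the pairs $(x,v)$ with $x\in S$ and $v\perp x$, where $(x,v)$ is identified with $(-x,-v)$. We use the following known results.

**Lemma 2.3.**

(T1) $H^*(P;\mathbb Z_2)=\mathbb Z_2[a]/(a^n)$, and the total Stiefel–Whitney class of $TP$ is $(1+a)^n$. The class $a$ vanishes on every open set over which the covering $S\to P$ has a section [14].

(T2) If two open sets cover $P$, then a class vanishing on the first and a class vanishing on the second have zero cup product.

(T3) If $TP$ embeds in a trivial bundle of rank $k\ge n$, then $P$ immerses in $\mathbb R^k$ [9].

(T4) For every integer $t\ge1$, $\mathbb{RP}^{2(t+\alpha(t)-1)}$ does not immerse in $\mathbb R^{4t-2\alpha(t)}$, where $\alpha(t)$ is the number of ones in the binary expansion of $t$ [4].

(T5) The sphere $S$ is parallelizable only if $n\in\{2,4,8\}$ [2, 11].

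## 3. Main Results

We begin with an explicit decomposition of a continuous $F$ satisfying (1.1).

**Construction 1.**

*Step 0.* Take skew-symmetric matrices $A_1,\dots,A_m$ such that $A_1y,\dots,A_my$ span $y^\perp$ for each $y\in C\setminus\{0\}$. Put $A_0=-(A_1+\dots+A_m)$.

*Step 1.* For $y\in C\setminus\{0\}$, let $x=y/\|y\|$, let $M$ be the matrix with columns $A_1x,\dots,A_mx$, and compute

$$c=M^T(MM^T+xx^T)^{-1}F(y)\in\mathbb R^m.$$

*Step 2.* Set

$$G_0(y)=\|c\|A_0x,\qquad G_k(y)=(c_k+\|c\|)A_kx\quad(1\le k\le m),\qquad G_{m+1}(y)=\langle F(y),x\rangle x.$$

At the origin, set $G_{m+1}(0)=F(0)$ and $G_k(0)=0$ for $k\le m$.

**Remark 3.1.** The inverse in Step 1 exists because $x$ and the columns of $M$ span $\mathbb R^n$.

**Theorem 3.1.** For every closed convex $C$ and every $z\in C$,

$$q(C,z)\le m(n)+2\le2n-1.$$

If $F(z)=0$, which is automatic when $z\in\operatorname{int}C$, then the $m(n)+2$ summands can be chosen continuous on all of $C$.

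*Proof.* We first show that Construction 1 always gives an admissible decomposition. The symmetric matrix $MM^T+xx^T$ fixes $x$, so

$$F(y)=Mc+\langle F(y),x\rangle x.$$

Since $A_0+\dots+A_m=0$, it follows that $F=G_0+\dots+G_{m+1}$.

Away from the origin, each summand has the form $G(y)=g(y)Ay$, where $g\ge0$ is continuous and $A$ is skew-symmetric or the identity. Hence $\langle G(y),y\rangle\ge0$. For nonzero $y,w\in C$, the inequality $\langle G(y),w-y\rangle>0$ gives

$$\langle Aw,w-y\rangle\ge\langle Ay,w-y\rangle>0,$$

so $\langle G(w),w-y\rangle\ge0$. If $y=0$, this conclusion is the dual inequality. If $w=0$, the dual inequality excludes the hypothesis. Thus $G$ is admissible.

Now take $B$ as in Definition 2.3 with $m=m(n)$, and write $B_k(x,y)=\langle A_kx,y\rangle$. For $x\in S$, a vector orthogonal to every $A_kx$ is parallel to $x$. Hence the requirement of Step 0 holds on all of $S$. By compactness of $S$, there is a constant $K$ with $\|G_k(y)\|\le K\|F(y)\|$, which gives continuity at $0$ when $F(0)=0$. Finally, if $0\in\operatorname{int}C$, then $\langle F(tv),v\rangle\ge0$ for every $v$ and all small $t>0$, so $F(0)=0$. □

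We turn to lower bounds and assume from now on that $\operatorname{int}C\ne\emptyset$. Choose $\rho>0$ so that

$$\Omega=\{x\in S:\rho x\in\operatorname{int}C\}$$

is nonempty. If $0\in\operatorname{int}C$, choose $\rho$ so that $\Omega=S$. The set $\Omega$ is open in $S$, and $rx\in\operatorname{int}C$ for $x\in\Omega$ and $0<r\le\rho$.

List the $L=n(n-1)$ matrices $e_ie_j^T-e_je_i^T$, $i\ne j$, as $J_1,\dots,J_L$. Fix radii $0<r_1<\dots<r_L\le\rho$, and let $\Lambda=\{r_1,\dots,r_L\}$. Let $\ell_1,\dots,\ell_L$ be the Lagrange polynomials for the nodes $r_1^2,\dots,r_L^2$, and put $h(t)=\prod_k(t-r_k^2)$. Our test mapping is the polynomial

$$F^*(y)=h(\|y\|^2)^2\,y+\sum_{k=1}^L\ell_k(\|y\|^2)\,J_ky.\tag{3.1}$$

It satisfies (1.1), since $\langle F^*(y),y\rangle=h(\|y\|^2)^2\|y\|^2$. Moreover,

$$F^*(y)=J_ky\ \text{ if }\|y\|=r_k,\qquad\langle F^*(y),y\rangle>0\ \text{ if }0<\|y\|<r_1.\tag{3.2}$$

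Fix any decomposition $F^*=G_1+\dots+G_N$ on $C$ into admissible mappings. One exists with $N=q(C,z)$. On the spheres of radius $r\in\Lambda$, the nonnegative numbers $\langle G_i(y),y\rangle$ have sum zero, so

$$\langle G_i(rx),x\rangle=0,\quad\forall\,x\in\Omega,\ r\in\Lambda.\tag{3.3}$$

Each summand therefore defines a continuous tangent field

$$u_i(x)=\sum_{r\in\Lambda}G_i(rx)\in x^\perp,\qquad x\in\Omega.$$

When discussing a single summand, we write $G$ and $u$.

**Lemma 3.1.** Let $x,y\in\Omega$.

(i) If $r\in\Lambda$ and $G(rx)\ne0$, then $u(x)$ is a positive multiple of $G(rx)$.

(ii) If $\Omega=S$ and $u(x)\ne0$, then $-u(-x)$ is a nonnegative multiple of $u(x)$.

(iii) If $u(x)\ne0$ and $\langle u(x),y\rangle\ge0$, then $\langle u(y),x\rangle\le0$.

(iv) If $u(x)\ne0$, then $\langle G(tx),x\rangle=0$ for $0<t<r_1$.

(v) For every nonzero $v\perp x$ there is an index $i$ with $\langle u_i(x),v\rangle>0$.

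*Proof.* Let $r,s\in\Lambda$. Applying Lemma 2.1 to $rx$ and $sy$ and using (3.3), we obtain

$$G(rx)\ne0,\ \ \langle G(rx),y\rangle\ge0\quad\Rightarrow\quad\langle G(sy),x\rangle\le0.\tag{3.4}$$

Suppose that a unit vector $v\perp x$ has $\langle G(rx),v\rangle>0$. Put

$$x_\theta=x\cos\theta+v\sin\theta,\qquad v_\theta=-x\sin\theta+v\cos\theta,$$

so that $x=x_\theta\cos\theta-v_\theta\sin\theta$. If $0<\theta<\pi$ and $x_\theta\in\Omega$, then (3.4) with $y=x_\theta$, together with (3.3), gives

$$0\ge\langle G(sx_\theta),x\rangle=-\sin\theta\,\langle G(sx_\theta),v_\theta\rangle.$$

Letting $\theta\downarrow0$ yields $\langle G(sx),v\rangle\ge0$. If $\Omega=S$, letting $\theta\uparrow\pi$ yields $\langle-G(-sx),v\rangle\ge0$.

If two nonzero vectors $b,b'\in x^\perp$ are not positive multiples of each other, then $v=b/\|b\|-b'/\|b'\|$ satisfies $\langle b,v\rangle>0>\langle b',v\rangle$. Consequently, when $G(rx)\ne0$, every $G(sx)$ is a nonnegative multiple of $G(rx)$. If $\Omega=S$, the same holds for every $-G(-sx)$. Summing over $s$ proves (i) and (ii). Part (iii) follows from (i) by summing (3.4) over $s$.

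For (iv), choose $r\in\Lambda$ with $G(rx)\ne0$. Since $\langle G(rx),tx-rx\rangle=0$, Lemma 2.1 gives $(t-r)\langle G(tx),x\rangle\ge0$. Thus $\langle G(tx),x\rangle\le0$, and the dual inequality gives equality.

For (v), the minors $x_iv_j-x_jv_i$ are not all zero, so $\langle J_kx,v\rangle>0$ for some $k$. By (3.2), $\langle G_i(r_kx),v\rangle>0$ for some $i$. Now apply (i). □

**Theorem 3.2.** If $\operatorname{int}C\ne\emptyset$, then $q(C,z)\ge n+1$ for every $z\in C$. Equality holds when $z$ is an exposed point of $C$.

*Proof.* Fix $x\in\Omega$. By Lemmas 3.1(v) and 2.2, at least $n$ indices have $u_i(x)\ne0$. By (3.2), some index $j$ has $\langle G_j(r_1x/2),x\rangle>0$, and then $u_j(x)=0$ by Lemma 3.1(iv). Hence $N\ge n+1$.

If $0$ is exposed, choose orthonormal coordinates with $y_1>0$ on $C\setminus\{0\}$. The $n-1$ vectors $y_1e_j-y_je_1$, $2\le j\le n$, then form a basis of $y^\perp$. Construction 1 applies with $m=n-1$ and gives $n+1$ summands. □

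For the rest of this section let $0\in\operatorname{int}C$, so that $\Omega=S$. To each summand we attach the open symmetric set

$$W=\{x\in S:u(x)\ne0\text{ and }u(-x)\ne0\}.$$

**Lemma 3.2.** If $W$ contains a path joining two antipodal points, then $\langle G(p),p\rangle=0$ for all $p$ in a neighborhood of $0$.

*Proof.* Let $\Gamma$ be the image of the path. Choose $\delta\in(0,\pi/2)$ so that every unit vector within angle $\delta$ of $\Gamma$ belongs to $W$. Fix $p$ with $0<\|p\|<\frac12r_1\sin\delta$, and put $\beta=\langle G(p),p\rangle\ge0$. We claim that

$$y\in W,\ \ \langle u(y),p\rangle=0\quad\Rightarrow\quad|\langle G(p),y\rangle|\le\beta/r_1.\tag{3.5}$$

Indeed, choose $r\in\Lambda$ with $G(ry)\ne0$. By Lemma 3.1(i) and (3.3), $\langle G(ry),p-ry\rangle=0$. Lemma 2.1 gives $\langle G(p),y\rangle\le\beta/r\le\beta/r_1$. By Lemma 3.1(ii), the same argument applies to $-y$, which proves the claim.

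The values of $u$ at the two ends of the path are negative multiples of each other. By the intermediate value theorem, some $x\in\Gamma$ has $\langle u(x),p\rangle=0$.

*Case 1: $p$ is parallel to $x$.* Then (3.5) gives $\beta\le\|p\|\beta/r_1$, so $\beta=0$.

*Case 2: $p$ and $x$ span a plane.* Take a unit vector $y$ in this plane at angle $\delta$ from $x$. Then $y\in W$. Both $u(x)$ and $u(-x)$ are nonzero and orthogonal to the plane. Lemma 3.1(iii), applied at $x$ and at $-x$, gives $\langle u(y),x\rangle=0$. Since also $\langle u(y),y\rangle=0$, we have $\langle u(y),p\rangle=0$. Thus (3.5) applies to both $x$ and $y$.

Write $p=\lambda x+\mu y$, where $|\lambda|,|\mu|\le\|p\|/\sin\delta$. Then

$$\beta=\lambda\langle G(p),x\rangle+\mu\langle G(p),y\rangle\le\frac{2\|p\|}{r_1\sin\delta}\,\beta.$$

The factor on the right is less than one, so again $\beta=0$. □

We can now prove the main result.

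**Theorem 3.3.** Let $n\ge2$, $z\in\operatorname{int}C$ and $\kappa=\lceil\log_2n\rceil$.

(a) $q(C,z)\ge2^\kappa+1$. Equality holds if $n\le10$, and also if $n-1$ or $n-2$ is a power of two. In particular, $q(C,z)=2n-1$ whenever $n-1$ is a power of two.

(b) $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^{q(C,z)-1}$, and

$$2n-6\kappa+2\le q(C,z)\le2n-1.$$

(c) $q(C,z)=n+1$ if and only if $n\in\{2,4,8\}$.

*Proof.* For $x\in S$ and $v\perp x$, define

$$f_i(x,v)=\langle u_i(x)-u_i(-x),v\rangle,\qquad1\le i\le N.$$

These functions are continuous, are linear in $v$, and satisfy $f_i(-x,-v)=f_i(x,v)$. They are therefore defined on $TP$. By Lemma 3.1(ii),

$$f_i(x,v)\text{ has the sign of }\langle u_i(x),v\rangle\text{ whenever the latter is nonzero.}\tag{3.6}$$

Below, $\mathbf 1$ denotes a vector of ones.

(a) By (3.2) and Lemma 3.2, at least one of the sets $W_i$ contains no path joining antipodal points. Let it be $W_N$, and let $V$ be its image in $P$. The components of $W_N$ are open and path connected, so each is disjoint from its antipodal image. Choosing one component from each antipodal pair gives a section of $S\to P$ over the open set $V$. By (T1),

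$$a|_V=0.\tag{3.7}$$

Let $V'\subset P$ be the open set over which the bundle map

$$(f_1,\dots,f_{N-1}):TP\longrightarrow\mathbb R^{N-1}/\mathbb R\mathbf 1$$

is injective on fibers. We claim that $V\cup V'=P$. A point outside $V$ has a representative $x\in S$ with $u_N(x)=0$. Given a nonzero $v\perp x$, apply Lemma 3.1(v) to $v$ and to $-v$. Both resulting indices are less than $N$. By (3.6), the numbers $f_1(x,v),\dots,f_{N-1}(x,v)$ include a positive one and a negative one, so they do not form a multiple of $\mathbf 1$. This proves the claim.

Suppose that $N\le2^\kappa$, and put $k=2^\kappa-n$. The proof of Theorem 3.2 gave $N\ge n+1$, and $2^{\kappa-1}\le n-1$. Hence $1\le k\le n-2$.

Over $V'$, the bundle $TP$ embeds in a trivial bundle of rank $N-2$. Its orthogonal complement $\nu$ has rank $N-1-n<k$. Since $(1+a)^{2^\kappa}=1+a^{2^\kappa}=1$, the Whitney product formula gives

$$w(\nu)=(1+a)^{-n}\big|_{V'}=(1+a)^k\big|_{V'}.$$

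Therefore

$$a^k|_{V'}=w_k(\nu)=0.\tag{3.8}$$

By (3.7), (3.8) and (T2), $a^{k+1}=0$ on $P$. This contradicts (T1), because $k+1\le n-1$. Thus $N\ge2^\kappa+1$.

The equalities follow from Theorem 3.1 and Proposition 2.1. If $n=2^j+1$ with $j\ge0$, then $q(C,z)\le2n-1=2^\kappa+1$. If $n=2^j+2$ with $j\ge1$, then $q(C,z)\le2n-3=2^\kappa+1$. The only dimensions $n\le10$ not yet covered are $7$ and $8$, and there $q(C,z)\le9$.

(b) By Lemma 3.1(v) and (3.6), the vector $(f_1,\dots,f_N)(x,v)$ has entries of both signs whenever $v\ne0$. Hence $TP$ embeds, over all of $P$, in the trivial bundle with fiber $\mathbb R^N/\mathbb R\mathbf 1$. This bundle has rank $N-1\ge n$, so (T3) gives an immersion of $P$ in $\mathbb R^{N-1}$.

Put $t=\lfloor(n+1)/2\rfloor-\kappa$. If $t\le0$, then $n\le2\kappa$ and the asserted lower bound is trivial. Otherwise $1\le t<2^\kappa$, so $\alpha(t)\le\kappa$ and $2(t+\alpha(t)-1)\le n-1$. Restricting the immersion to a projective subspace and applying (T4), we obtain

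$$N-1>4t-2\alpha(t)\ge2n-6\kappa.$$

The upper bound is Theorem 3.1.

(c) For $n=2,4,8$ the equality is contained in (a). Conversely, let $N=n+1$. By (3.2), the open sets

$$R_i=\{x\in S:\langle G_i(r_1x/2),x\rangle>0\}$$

cover $S$, and $u_i=0$ on $R_i$ by Lemma 3.1(iv). At each point at least $n$ of the $n+1$ fields are nonzero, so the sets $R_i$ are pairwise disjoint. Since $S$ is connected, one of them, say $R_{n+1}$, is all of $S$.

Thus $u_{n+1}\equiv0$, and $u_1(x),\dots,u_n(x)$ satisfy the hypothesis of Lemma 2.2 for every $x$. It follows that $u_1(x),\dots,u_{n-1}(x)$ is a basis of $x^\perp$ depending continuously on $x$. By (T5), $n\in\{2,4,8\}$. □

**Remark 3.2.** All the lower bounds were proved for an arbitrary decomposition of the single polynomial mapping (3.1), with no differentiability assumed of the summands. By Theorem 3.1, Theorem 3.3 also holds if the summands are required to be continuous at $z$.

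**Remark 3.3.** Two questions remain open. We do not know whether $q(C,z)=m(n)+2$ at interior points in every dimension, although this holds in all the cases of equality listed in Theorem 3.3(a). Also, our lower bounds use (3.3), so they do not determine the corresponding number for the smaller class of mappings satisfying (1.1) strictly for $y\ne z$.

## 4. Examples

Throughout this section $C=[-1,1]^n$.

**Example 4.1.** Let $F(y)=(y_1^2,\dots,y_n^2)$ and $z=(-1,\dots,-1)$. The cases $n=2$ and $n=4$ are Examples 2.1 and 4.1 of [13]. The $n$ mappings $y\mapsto y_i^2e_i$ are admissible and have sum $F$. We show that fewer do not suffice, by an orthogonality argument familiar from demand theory; compare [7].

Suppose that $F=G_1+\dots+G_N$ with admissible $G_i$ and $N<n$. By shrinking $N$ times, find an open ball in $(-1,0)^n$ on which each $G_i$ is either identically zero or nowhere zero. Let $x$ be its center, and take $v\ne0$ orthogonal to all the $G_i(x)$. For small $t>0$, Lemma 2.1 gives $\langle G_i(x+tv),v\rangle\ge0$ for the nonvanishing summands, and this is trivial for the others. Summing, we get

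$$0\le\langle F(x+tv)-F(x),v\rangle=2t\sum_ix_iv_i^2+O(t^2).$$

This is impossible because every $x_i$ is negative. Thus this mapping needs exactly $n$ summands, one fewer than the worst case at a vertex.

**Example 4.2.** Table 1 lists the exact values given by Theorems 3.2 and 3.3.

Table 1: $q(C,z)$ for the cube

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 17 | 18 | 33 | 34 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $z$ a vertex | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 18 | 19 | 34 | 35 |
| $z$ interior | 3 | 5 | 5 | 9 | 9 | 9 | 9 | 17 | 17 | 33 | 33 | 65 | 65 |

For $n=3$ and $z=0$, the five summands can be taken to be nonnegative functions times the fields $y$ and $b_k\times y$, where $b_1,\dots,b_4$ are the vertices of a regular tetrahedron centered at the origin. For the mapping (3.1), no four admissible summands of any form suffice.
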